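\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}

\newcommand{\la}{\lambda}
\newcommand{\pa}{\partial}
\newcommand{\de}{\delta}

\begin{document}
\title{A short solution of the stationary mean field game model of corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the Kolokoltsov--Malafeyev classification of the stationary solutions,
with corrupt or honest optimal behavior, of their three-state mean-field game.
One linear combination of the Bellman equations determines the optimal behavior, with no need to compute the payoffs.
The signs of four derivatives show that, with the control held fixed, every interior fixed point is locally
asymptotically stable. This removes the extra condition on the coefficients in the original stability theorem.
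\end{abstract}

\section{Introduction}

A basic idea in the economics of corruption, found in the work of Becker and Stigler \cite{BeSt}, is that
an official weighs her illegal income against what she loses on being dismissed; see \cite{Aidt} for a survey.
Mean-field games, introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC},
allow the terms of this choice to depend on the behavior of a whole population.
In \cite{KM} Kolokoltsov and Malafeyev proposed such a game with three states. Their main theorem lists its
stationary solutions. Their second theorem deals with stability, which for the corrupt solution they obtain
under an additional restriction on the coefficients.

In \cite{KM18} the same authors pass to larger state spaces, and their monograph \cite{KMbook} covers the surrounding theory.
In \cite{Neu} Neumann develops general tools for computing stationary equilibria of discounted games, mixed ones included,
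and applies them to a simplified corruption model with fixed wages and no fine.
In \cite{NeuMy} she reports that in this simplified model, for any choice of parameters, a myopic adjustment process
converges locally to the interior equilibria at which the optimal strategy is unique.
That observation, an application of a criterion on the eigenvalues of the Jacobian, is the closest precedent for
Theorem \ref{thstab}(i) below. A variant of the game with random audits is studied in \cite{NeSe}.
For the full model, the only earlier proof of the classification that we know is the one due to Kolokoltsov and Malafeyev.

Here we prove both theorems of \cite{KM} by a shorter route. The original argument solves the Bellman equations
for each of two candidate controls and compares the resulting fractions. We replace this by one identity, valid for
all controls at once, which leaves a single scalar equation to be examined. For stability, the original argument
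linearizes at each of three fixed points and, for the corrupt one, estimates two quadratic polynomials on two ranges of parameters.
We treat all interior fixed points together, without using their coordinates.
Reading stability from signs alone is a classical idea of qualitative economics, see Quirk and Ruppert \cite{QR}.
From \cite{KM} we keep the parametrization of fixed points by the share of honest agents, the
sign-change argument for the quadratic $Q$, and the use of the trace and determinant.
No result of that paper is assumed.

Section 2 recalls the model and Section 3 states the theorems. Section 4 comments on the method,
and the proofs occupy Sections 5 and 6.

\section{The model and the stationary problem}

The model is that of \cite{KM}. Each agent is honest ($H$), corrupt ($C$), or in reserve ($R$) after being caught.
The shares $x=(x_H,x_C,x_R)$ of these states lie in the simplex of nonnegative vectors with sum $1$.
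A control is a pair $u=(u_H,u_C)\in\{0,1\}^2$, where $1$ stands for the wish to switch between $H$ and $C$.
We abbreviate
\[
d=b+q_{soc}x_H, \qquad k=q_{inf}-q_{soc}.
\]
An agent moves from $H$ to $C$ at rate $\la u_H+q_{inf}x_C$, from $C$ to $H$ at rate $\la u_C$,
from $C$ to $R$ at rate $d$, and from $R$ to $H$ at rate $r$. She earns $w_H$, $w_C$ or $w_R$ per unit of time,
according to her state, and is fined $f$ when caught. The standing assumptions are
\begin{equation}
\label{assum}
\la,\, r,\, b>0, \qquad f,\, q_{soc},\, q_{inf}\ge 0, \qquad w_C>w_H>w_R\ge 0.
\end{equation}

Under a common control $u$ the shares evolve in the simplex according to
\begin{equation}
\label{kin}
\left\{
\begin{aligned}
& \dot x_R=A:=d\,x_C-rx_R, \\
& \dot x_C=B:=\la u_Hx_H-(b+\la u_C-kx_H)x_C, \\
& \dot x_H=-A-B.
\end{aligned}
\right.
\end{equation}
The stationary Hamilton--Jacobi--Bellman (HJB) equations for the average payoff $\mu$ and the relative values $g$ are
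\begin{equation}
\label{HJB}
\left\{
\begin{aligned}
& w_R+r(g(H)-g(R))=\mu, \\
& w_H+\max_{u_H}\,(\la u_H+q_{inf}x_C)(g(C)-g(H))=\mu, \\
& w_C-d\,f+\max_{u_C}\,\la u_C(g(H)-g(C))+d\,(g(R)-g(C))=\mu.
\end{aligned}
\right.
\end{equation}
A control is {\it optimal} at $x$ if it attains both maxima in a solution $(g,\mu)$ of \eqref{HJB}.
A {\it solution of the stationary problem} is a pair $(x,u)$ such that $x$ is a fixed point of \eqref{kin}
and $u$ is optimal at $x$.

The control $u_H=1$, $u_C=0$ is called {\it corruption}, and the control $u_H=0$, $u_C=1$ is called {\it honesty}.
Solutions with these controls are called {\it corrupt} and {\it honest} respectively.

As in \cite{KM}, stability refers to \eqref{kin} with the control held fixed. We say {\it stable} for locally asymptotically
stable and {\it unstable} for not Lyapunov stable, both within the simplex.

\section{Results}

Put
\begin{equation}
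\label{xbar}
\bar x=\frac{1}{q_{soc}}\left[\frac{r(w_C-w_H)}{w_H-w_R+rf}-b\right].
\end{equation}
For $q_{soc}=0$ this means $\pm\infty$, according to the sign of the bracket. If the bracket vanishes as well, $\bar x$
is undefined, and this case lies outside the classification both here and in \cite{KM}. Put also
\begin{equation}
\label{Q}
\begin{aligned}
Q(y)&=\la y(r+b+q_{soc}y)-r(1-y)(b-ky) \\
&=[(r+\la)q_{soc}-rq_{inf}]y^2+[rk+\la r+\la b+rb]y-rb.
\end{aligned}
\end{equation}
The first theorem is Theorem 3.1 of \cite{KM}, with the borderline value $\bar x=1$ added.

\begin{theorem}
\label{thclass}
Under \eqref{assum}, the polynomial $Q$ has exactly one root $x_H^*$ in $(0,1)$. Let $x^*$ be the point of the simplex
with this first coordinate and with
\[
x_C^*=\frac{r(1-x_H^*)}{r+b+q_{soc}x_H^*}.
\]

(i) For $\bar x>1$, the stationary problem has exactly one solution. It is corrupt and its distribution is $x^*$.

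(ii) For $\bar x\le 1$, there are one, two or three corrupt or honest solutions in total. They are:

(a) the honest solution $x=(1,0,0)$, which is always present;

(b) the honest solution $x^{**}$ given by
\begin{equation}
\label{xss}
x_H^{**}=\frac{b+\la}{k}, \qquad x_C^{**}=\frac{r(k-b-\la)}{(r+b)q_{inf}+(\la-r)q_{soc}},
\end{equation}
present as a further solution if and only if $k\neq 0$ and
\begin{equation}
\label{condH}
\max(\bar x,0)\le \frac{b+\la}{k}<1;
\end{equation}

(c) the corrupt solution $x^*$, present if and only if
\begin{equation}
\label{condC}
\bar x>0, \qquad Q(\bar x)\ge 0,
\end{equation}
in which case $x_H^*\in(0,\bar x]$.

Any other solution has $u_H=u_C$ and $x_H=\bar x$.
\end{theorem}

\begin{remark}
All three counts occur. Take $r=b=\la=q_{soc}=1$, $f=w_R=0$ and $w_H=4$, so that $\bar x=w_C/4-2$.
For $(q_{inf},w_C)=(0,6)$, $(5,6)$, $(5,9)$ the list in (ii) has one, two and three members respectively.
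\end{remark}

\begin{remark}
The controls with $u_H=u_C$ are tacitly left out of the count in \cite{KM}, and the bound of three needs this convention.
In the last example $\bar x=1/4$, and the point $x=(1/4,1/3,5/12)$ with $u_H=u_C=0$ is a fourth solution.
\end{remark}

\begin{theorem}
\label{thstab}
Let \eqref{assum} hold.

(i) For any control, every fixed point of \eqref{kin} with $x_H,x_C>0$ is stable.
In particular, the solutions $x^*$ and $x^{**}$ are stable whenever they are present.

(ii) Let the control be honesty. If $k\le b+\la$, the point $(1,0,0)$ is stable and attracts the whole simplex,
so that there is no other honest solution. If $k>b+\la$, in particular under \eqref{condH}, this point is unstable.
\end{theorem}

This contains Theorem 3.2 of \cite{KM}, where the stability of $x^*$ is proved under the sufficient condition
\[
-\frac{\la q_{soc}}{r}\le q_{soc}-q_{inf}\le \frac{rq_{inf}+(r+b)(br+r\la+b\la)}{r^2}.
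\]

\section{Discussion}

The proof of Theorem \ref{thclass} rests on identity \eqref{key} below, which says that $g(C)-g(H)$ is a positive multiple of
\[
\frac{w_C-w_H}{d}-f-\frac{w_H-w_R}{r}.
\]
This is a comparison in the spirit of \cite{BeSt}. An agent who stays corrupt collects the premium $w_C-w_H$ for a mean time $1/d$,
pays the fine, and then loses $w_H-w_R$ for a mean time $1/r$. The control, $\la$ and $q_{inf}$ affect only the
positive factor. This is why they are absent from $\bar x$, and why the controls need not be examined separately.

The identity also covers discounting at a rate $\de>0$, where the right-hand sides of \eqref{HJB} become
$\de g(R)$, $\de g(H)$, $\de g(C)$. One replaces $r$ by $r+\de$ in the three multipliers used in Section 5.
The outcome is \eqref{key} with $r+\de$ in place of $r$ and with an extra positive term $\de(r+\de)$ in the square bracket.
So the threshold is \eqref{xbar} with $r+\de$ in place of $r$, as stated in a remark of \cite{KM}.

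Theorem \ref{thstab} concerns the population dynamics under a fixed control. We make no claim about the
time-dependent forward-backward problem or about the game with finitely many players.

\section{Proof of Theorem \ref{thclass}}

{\it Optimal controls.} Fix $x$ and any control $u$, and write \eqref{HJB} with this control in place of the maxima.
Multiply the three equations by $d$, $-(r+d)$, $r$ and add them. Both $\mu$ and $g(R)$ cancel, and for $\Delta=g(C)-g(H)$ we get
\begin{equation}
\label{key}
\begin{aligned}
&\bigl[r(d+\la u_C)+(r+d)(\la u_H+q_{inf}x_C)\bigr]\,\Delta \\
&\qquad\qquad =r(w_C-w_H)-d\,(w_H-w_R+rf).
\end{aligned}
\end{equation}
The square bracket is positive, and by \eqref{xbar} the right-hand side has the sign of $\bar x-x_H$.
Since $r>0$, this identity can replace the third equation. The linear system is therefore solvable:
\eqref{key} gives $\Delta$, the second equation gives $\mu$, and the first gives $g(H)-g(R)$.
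Whatever the control, $\Delta$ has the sign of $\bar x-x_H$.

The control attains the maxima in \eqref{HJB} exactly when $u_H$ maximizes $v\Delta$ and $u_C$ minimizes $v\Delta$ over $v\in\{0,1\}$. Hence
\begin{equation}
\label{rule}
\begin{aligned}
\text{corruption is optimal} &\iff x_H\le\bar x, \\
\text{honesty is optimal} &\iff x_H\ge\bar x,
\end{aligned}
\end{equation}
and a control with $u_H=u_C$ is optimal only if $x_H=\bar x$.

\medskip

{\it Fixed points.} As $x_C+x_R=1-x_H$, the equation $A=0$ reads
\begin{equation}
\label{xC}
x_C=\frac{r(1-x_H)}{r+d},
\end{equation}
which defines one point of the simplex for each $x_H\in[0,1]$. At this point the remaining equation $B=0$, multiplied by $r+d$, is
\begin{equation}
\label{scalar}
\la u_Hx_H(r+d)-r(1-x_H)(b+\la u_C-kx_H)=0.
\end{equation}

For corruption, \eqref{scalar} is $Q(x_H)=0$. Since $Q$ has degree at most two and $Q(0)<0<Q(1)$, it has exactly one root
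$x_H^*$ in $(0,1)$, and on $[0,1]$ it is negative before this root and positive after it. By \eqref{rule} we have a solution
exactly when $x_H^*\le\bar x$. This is automatic for $\bar x>1$ and equivalent to \eqref{condC} for $\bar x\le 1$.

For honesty, \eqref{scalar} is $(1-x_H)(b+\la-kx_H)=0$. By \eqref{rule}, the root $x_H=1$ gives a solution exactly when $\bar x\le 1$,
and the second factor gives a further solution exactly when $k\neq0$ and \eqref{condH} holds.
Substituting $x_H=(b+\la)/k$ in \eqref{xC} yields \eqref{xss}. \qed

\section{Proof of Theorem \ref{thstab}}

(i) Put $x_R=1-x_H-x_C$, and let $\pa_H,\pa_C$ denote the derivatives in $x_H,x_C$.
The Jacobian $J$ of the planar system $(\dot x_H,\dot x_C)=(-A-B,B)$ has
\[
\operatorname{tr}J=-\pa_HA-\pa_HB+\pa_CB, \qquad \det J=\pa_CA\,\pa_HB-\pa_HA\,\pa_CB.
\]
Directly from \eqref{kin},
\[
\begin{aligned}
\pa_HA&=r+q_{soc}x_C, & \qquad x_H\,\pa_HB&=B+(b+\la u_C)x_C, \\
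\pa_CA&=r+d, & \qquad x_C\,\pa_CB&=B-\la u_Hx_H.
\end{aligned}
\]
At a fixed point $B=0$. So if $x_H,x_C>0$, the derivatives $\pa_HA$, $\pa_CA$, $\pa_HB$ are positive and $\pa_CB\le 0$.
Thus $\operatorname{tr}J<0<\det J$. Both eigenvalues of $J$ have negative real parts, and the point is stable by linearization.

\medskip

(ii) Under honesty, $\dot x_C=(kx_H-b-\la)x_C$. If $k>b+\la$, then $\dot x_C\ge\varepsilon x_C$ for some $\varepsilon>0$
on a neighborhood of $(1,0,0)$. Every trajectory starting there with $x_C>0$ leaves this neighborhood, which proves instability.

If $k\le b+\la$, then
\[
\dot x_C\le-(b+\la)(1-x_H)x_C\le-(b+\la)x_C^2, \qquad \dot x_R\le(b+q_{soc})x_C-rx_R.
\]
By the first inequality $x_C$ is nonincreasing and tends to $0$. By the second, $x_R$ then tends to $0$ as well and never exceeds
$x_R(0)+(b+q_{soc})x_C(0)/r$. Hence $(1,0,0)$ is stable and attracts the whole simplex. \qed

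\begin{thebibliography}{99}

\bibitem{Aidt} T. S. Aidt. Economic analysis of corruption: a survey.
{\it The Economic Journal} {\bf 113} (2003), F632--F652.

\bibitem{BeSt} G. S. Becker and G. J. Stigler. Law enforcement, malfeasance, and compensation of enforcers.
{\it Journal of Legal Studies} {\bf 3} (1974), 1--18.

\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines. Large population stochastic dynamic games: closed-loop
McKean--Vlasov systems and the Nash certainty equivalence principle.
{\it Communications in Information and Systems} {\bf 6} (2006), 221--252.

\bibitem{KM} V. N. Kolokoltsov and O. A. Malafeyev. Mean field game model of corruption. arXiv:1507.03240 (2015).
Journal version: {\it Dynamic Games and Applications} {\bf 7} (2017), 34--47.
Theorem numbers and comparisons refer to the 2015 preprint.

\bibitem{KM18} V. N. Kolokoltsov and O. A. Malafeyev. Corruption and botnet defense: a mean field game approach.
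{\it International Journal of Game Theory} {\bf 47} (2018), 977--999.

\bibitem{KMbook} V. N. Kolokoltsov and O. A. Malafeyev. {\it Many Agent Games in Socio-economic Systems: Corruption,
Inspection, Coalition Building, Network Growth, Security}. Springer, 2019.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Jeux \`a champ moyen. I. Le cas stationnaire.
{\it C. R. Math. Acad. Sci. Paris} {\bf 343} (2006), 619--625.

\bibitem{Neu} B. A. Neumann. Stationary equilibria of mean field games with finite state and action space.
{\it Dynamic Games and Applications} {\bf 10} (2020), 845--871. arXiv:1901.08803.

\bibitem{NeuMy} B. A. Neumann. A myopic adjustment process for mean field games with finite state and action space.
arXiv:2008.13420 (2020).

\bibitem{NeSe} B. A. Neumann and F. T. Seifried. Finite state mean field games with common shocks. arXiv:2404.08316 (2024).

\bibitem{QR} J. Quirk and R. Ruppert. Qualitative economics and the stability of equilibrium.
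{\it Review of Economic Studies} {\bf 32} (1965), 311--326.

\end{thebibliography}

\end{document}
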